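# Stability conditions for replicated matrix spaces: an exact criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The closed loops of a plant under structured static feedback form an affine matrix space. Deciding whether such a space contains a Hurwitz matrix is NP-hard. We take $k$ identical copies of the plant, replace each scalar gain by a $k\times k$ matrix, and determine for every affine space whether some $k$ gives a Hurwitz matrix. The moving eigenvalues are indexed by points of an algebraic curve. There are exactly three obstructions: an unstable fixed mode, a component of the curve with no stable point, and a nonzero conservation law of constant sign on the stable points. We also prove that almost arbitrary pole placement with complex gains, if possible for some $k$, is possible with polynomially many copies, and can be recognized in RP. For irreducible linear spaces, the criterion reduces to three polynomial identity tests. Finally, two decentralized static channels stabilize polynomially many copies of almost every plant, of any order.

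## 1 Introduction

A central question in decentralized control is whether a linear system can be stabilized when only certain gains may be chosen. When the system matrix is free on a prescribed pattern and zero elsewhere, Belabbas [2] gave one necessary and one sufficient graphical condition. Closing the gap between them is listed as open in [3].

Poças, Ramos and Pequito [1] strengthened the necessary condition by requiring that no structural entry of the Routh-Hurwitz table vanish identically. They showed that this can be tested in RP, and gave a pattern of order five that passes the test but is unstable. For a fixed plant, static output feedback stabilization has recently been proved NP-hard [4, 5].

The test of [1] looks for *identities* satisfied by every attainable spectrum. This suggests asking in which setting identities account for all instability. We show that they do when identical copies of a system are controlled together. Consider
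$$\mathcal A=\Big\{A_0+\sum_{i=1}^m x_iA_i\Big\},\qquad A(X)=A_0\otimes I_k+\sum_{i=1}^m A_i\otimes X_i, \tag{1}$$
where the $A_i$ are real $n\times n$ matrices and the $X_i$ are $k\times k$. We call $\mathcal A$ *collectively stable* if $A(X)$ is Hurwitz for some $k$ and some real $X$.

For example, if $A_i=b_ic_i$ has rank one, controller $i$ reads output $i$ of all the copies and drives their inputs $i$. It has no memory and does not communicate with the other controllers.

**Main contributions.** We characterize collective stability for every affine matrix space, with no genericity, rank or connectivity assumption (Theorem 2).

In the simplest case, which we call *primitive*, the criterion is an alternative. Suppose the fixed modes are stable. Then either $\mathcal A$ is collectively stable, or there is a nonzero harmonic function, with finitely many singularities, that is nonnegative on the left half-plane and sums to zero over the moving eigenvalues. The function $-\operatorname{Re}s$ for a traceless space is the familiar example. In general, the complex plane is replaced by an algebraic curve.

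The main step is an exact formula for the dimension of the set of attainable spectra (Theorem 3). We derive three consequences.

- If complex gains attain a dense set of spectra for some $k$, they do so for $k=3n^{11}$. For rational data this property is in RP (Theorem 4).
- A linear space with no proper nonzero complex invariant subspace is collectively stable if and only if three coefficients of the characteristic polynomial are not identically zero for $k=n^3$ (Theorem 5).
- A gain pattern collectively stabilizes almost every plant of every order if and only if it has at least three free entries, or two in different rows and columns (Theorem 6).

These results do not decide stability for $k=1$. For the general criterion of Theorem 2, we claim no bound on $k$ or on the cost of checking it.

**Earlier work.** Fixed modes are the only obstruction to *dynamic* decentralized stabilization [6]. For one copy of a generic plant, a full static gain with more than $n$ entries assigns all poles [7], while generic stabilization needs at least $n$ entries [8]. Helton, Rosenthal and Wang [9] characterized dense pole placement over $\mathbb C$ when the constant term is generic. The term $A_0\otimes I_k$ is not generic, even if $A_0$ is.

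Construction (1) is the blow-up used in the theory of noncommutative rank [10, 11], where the question is invertibility rather than stability. The closest spectral results we know concern determinants of matrix pencils [12, 13] and values of noncommutative rational functions with distinct eigenvalues [14]. Our passage from infinitesimal relations to differential forms is in the spirit of the converse of Abel's theorem [15].

**Organization.** Section 2 fixes notation and studies determinants of simple tuples. Section 3 constructs the curve. Section 4 states the criterion and proves it necessary. Section 5 proves the dimension formula, and Section 6 proves sufficiency. Sections 7 and 8 give the consequences.

## 2 Preliminaries and notation

Throughout, $n\ge2$ and $\ell=n^3$. The *level* of $X=(X_1,\dots,X_m)$ is the size of its matrices, and $\chi_X$ is the characteristic polynomial of $A(X)$. *Generic* means outside a proper algebraic subset.

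We allow complex $X$, at the cost of a factor of two. Indeed, $X\oplus\overline X$ is simultaneously similar to a real tuple, and $A(\overline X)=\overline{A(X)}$. Thus a complex solution at level $k$ gives a real one at level $2k$.

For a tuple $T=(T_1,\dots,T_m)$ of $a\times a$ matrices, write $T\otimes X=\sum_iT_i\otimes X_i$. For a nonempty word $w$ in the letters $1,\dots,m$, let $T_w$ be the corresponding product. Near $X=0$,
$$\log\det(I-T\otimes X)=-\sum_w\frac{\operatorname{tr}T_w\,\operatorname{tr}X_w}{|w|}. \tag{2}$$
We call $T$ *simple* if the $T_w$ span all $a\times a$ matrices. By Burnside's theorem, every tuple over an algebraically closed field has a block triangular form whose diagonal blocks are simple or zero.

**Theorem 1 (Derksen and Makam [10]).** *Let $M_0,\dots,M_m$ be complex $a\times a$ matrices. Either, after common invertible row and column operations, they share a $p\times q$ zero block with $p+q>a$; or $\sum_{i=0}^mM_i\otimes X_i$ is invertible for generic $X_i$ at every level $k\ge a$.* ⋄

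For sufficiently large $k$, parts 1 and 3 of the next lemma are due to [12] and [13]. We give a direct proof with an explicit bound.

**Lemma 1.** *Let $T$ be a simple complex tuple of size $a\le n$, and fix a level $k>n^2$. Let $H$ be the zero set of $f(X)=\det(I-T\otimes X)$, and put $N_X=\operatorname{adj}(I-T\otimes X)$.*

1. *The polynomial $f$ is irreducible.*
2. *For every vector $v\neq0$, neither $N_Xv$ nor $v^\top N_X$ vanishes identically on $H$.*
3. *Nonconjugate simple tuples of size at most $n$ have different sets $H$.* ⋄

*Proof.* Choose greedily, in length-lexicographic order, a set $\mathcal W$ of $a^2$ nonempty words whose matrices form a basis. It is closed under taking nonempty suffixes. Index $a^2+1$ coordinates of $\mathbb C^k$ by $\mathcal W\cup\{\varnothing\}$. For each $w=iw'\in\mathcal W$, set
$$(X_i)_{w,w'}=1,\qquad (X_i)_{\varnothing,w'}=c_w,$$
and set all other entries to zero. Eliminating the blocks other than $\varnothing$ leaves the Schur complement $I-Z$, where $Z=\sum_wc_wT_w$ is an arbitrary $a\times a$ matrix. On this slice $f=\det(I-Z)$, which is irreducible of degree $a$.

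The variables in row $\varnothing$ of the $X_i$ occupy $a$ rows of $T\otimes X$, so $f$ has degree at most $a$ in them. If $f=gh$, the slice shows that one factor, say $g$, has degree $a$ in these variables. Hence $h$ does not involve row $\varnothing$.

The connected group $GL_k$, acting by conjugation, fixes $f$. It therefore fixes each factor normalized to have constant term one. Conjugating by permutations shows that $h$ involves no row at all. This proves part 1.

The vectors $v$ with $N_Xv\equiv0$ on $H$ form a subspace invariant under $I\otimes GL_k$, hence of the form $V\otimes\mathbb C^k$. On the slice, choose $I-Z$ of corank one. The $\varnothing$-component of the left kernel vector of $I-T\otimes X$ can then be any nonzero vector, so $V=0$. Right kernel vectors give the other half of part 2.

If $T$ and $T'$ have the same $H$, they have the same $f$. Put $\tau_w=\operatorname{tr}T_w-\operatorname{tr}T'_w$. By (2), $\sum_{|w|=d}\tau_w\operatorname{tr}X_w=0$ for every $d$. Substitute $X=\overline T\oplus0$ and $X=\overline{T'}\oplus0$ and subtract. This gives $\sum_{|w|=d}|\tau_w|^2=0$. Simple tuples with equal traces are conjugate. □

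## 3 Reduction to a curve of modes

We now attach a curve to $\mathcal A$. Triangularize the tuple
$$\big((sI-A_0)^{-1}A_i\big)_{i=1}^m \tag{3}$$
over the algebraic closure of $\mathbb C(s)$, and let $T^{(1)},\dots,T^{(t)}$ be its simple diagonal blocks. They are defined over the function field of a compact Riemann surface $\mathcal R$ with a nonconstant map $s:\mathcal R\to\mathbb P^1$. If $t=0$, the spectrum does not depend on $X$ and the general results below are immediate. We assume $t>0$.

Let $\mathbb F_j$ be the field generated over $\mathbb C$ by the traces $\operatorname{tr}T^{(j)}_w$. These traces vanish above $s=\infty$, because (3) tends to zero there. They are not all zero, because $T^{(j)}$ is simple. Hence $\mathbb F_j$ is the function field of a smooth projective curve $\mathcal C_j$, and we have a surjection $\varphi_j:\mathcal R\to\mathcal C_j$.

By nondegeneracy of the trace form, the words in $T^{(j)}$ span a central simple algebra over $\mathbb F_j$. It splits by Tsen's theorem. After conjugation, we may therefore regard $T^{(j)}$ as a tuple of rational matrices on $\mathcal C_j$.

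Traces of words are coordinates on the affine variety of conjugacy classes of semisimple tuples [16], and $\mathcal C_j$ is birational to its image in that variety. Two such image curves either coincide or meet in finitely many points. We identify the $\mathcal C_j$ with the same image.

**Definition 1.** The *curve of modes* $\mathcal C$ is the disjoint union of the distinct $\mathcal C_j$. For $P\in\mathcal C$, let
$$\Lambda(P)=\{s(z):\varphi_j(z)=P\text{ for some }j\}.$$
The point $P$ is *stable* if $\Lambda(P)$ lies in the open left half-plane. We write $U$ for the set of stable points. The space is *primitive* if $t=1$ and $\mathbb F_1=\mathbb C(s)$. In that case $\mathcal C=\mathbb P^1$, $\Lambda(s)=\{s\}$, and $U$ is the open left half-plane. ∘

Each $\Lambda(P)$ is finite and nonempty. The set $U$ is open, since its complement is a finite union of images of a compact set.

The curve carries a rational family of tuples $T(P)$. On a cofinite set $\mathcal C^\circ$, these are defined, simple and pairwise nonconjugate. Put $f_X(P)=\det(I-T(P)\otimes X)$. At level $k$,
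$$\chi_X(s(z))=\det(s(z)I-A_0)^k\prod_{j=1}^t f_X(\varphi_j(z)). \tag{4}$$
In particular, $f_X$ never vanishes identically on a component. A *fixed mode* is a number that is an eigenvalue of $A(X)$ for every $X$ of level $n$.

**Lemma 2.** *There is a divisor $E$, supported outside $\mathcal C^\circ$, with the following properties at every level $k\ge n$.*

1. *The divisor $D(X)=\operatorname{div}f_X+kE$ is effective, and for generic $X$ it avoids any given finite set.*
2. *The eigenvalues of $A(X)$ are the fixed modes and the elements of $\Lambda(P)$ for $P\in D(X)$.* ⋄

*Proof.* We use the valuation reduction familiar from [17]. Let $z$ be a local coordinate centred at a point of $\mathcal C$, and let $a$ be the size of $T$ there. Clear the poles of $(I,-T_1,\dots,-T_m)$ by a power of $z$, obtaining holomorphic matrices $M_0,\dots,M_m$. With $X_0=I$, we have
$$\det\sum_{i=0}^m M_i\otimes X_i=z^{ek}f_X$$
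for an integer $e$ independent of $k$.

Suppose that the $M_i(0)$ share a $p\times q$ zero block with $p+q>a$, after constant operations of determinant one. Divide those $p$ rows by $z$ and multiply the other $a-q$ columns by $z$. The matrices stay holomorphic and $e$ decreases. Since $f_0=1$, we always have $e\ge0$, so the process stops.

By Theorem 1, the determinant is then nonzero at $z=0$ for generic $X$, since an invertible $X_0$ can be normalized to $I$. Take the final $e$ as the coefficient of $E$. It is zero wherever $T$ is regular. This proves part 1.

By (4),
$$\operatorname{div}(\chi_X\circ s)=k\Delta+\sum_j\varphi_j^*D(X), \tag{5}$$
where $\Delta$ does not depend on $k$ or $X$. By part 1, $\Delta$ is nonnegative above finite values of $s$, and positive exactly above the fixed modes. Above $\infty$, the left side does not depend on $X$. The contribution of $D(X)$ there is thus constant, and zero by part 1. Part 2 follows. □

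Consequently, $A(X)$ is Hurwitz exactly when the fixed modes are stable and $D(X)$ is supported on $U$.

Let $\mathcal X$ be the space of tuples of level $\ell$, and put $\nu=\ell\deg E$. For $P\in\mathcal C^\circ$, write
$$H_P=\{X\in\mathcal X:f_X(P)=0\},\qquad N_X(P)=\operatorname{adj}(I-T(P)\otimes X).$$
By Lemma 1, the $H_P$ are distinct irreducible hypersurfaces. In particular, $E$ has positive degree on every component.

Fix $Y\in\mathcal X$ such that $\Theta(P)=T(P)\otimes Y$ vanishes identically on no component, and remove the zeros of $\Theta$ from $\mathcal C^\circ$.

**Lemma 3.** *For generic $X\in\mathcal X$, the divisor $D(X)$ consists of $\nu$ distinct points of $\mathcal C^\circ$. At each of them, $N_X\Theta\ne0$ and $\Theta N_X\ne0$. Moreover, $\nu\le n\ell$.* ⋄

*Proof.* Suppose a constructible property of pairs $(P,X)$ holds generically on $H_P$ for all but finitely many $P$. The exceptional pairs with $X\in H_P$ then have dimension less than $\dim\mathcal X$. So, for generic $X$, the property holds at every point of $D(X)$. By Lemma 1(2), this applies to the two nonvanishing conditions.

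For all but finitely many $P$, the derivative $\partial_zf_X(P)$ is a nonzero polynomial in $X$ whose degree is at most that of $f_X(P)$. Its constant term is zero, so it is not a multiple of $f_X(P)$. Hence the zeros of $f_X$ are generically simple.

Finally, $\Lambda(P)$ meets $\Lambda(P')$ for only finitely many $P'\neq P$, and a generic point of $H_P$ lies on none of these $H_{P'}$. The sets $\Lambda(P)$, $P\in D(X)$, are therefore disjoint for generic $X$. They consist of eigenvalues, so $\nu\le n\ell$. □

## 4 A necessary condition via conservation laws

Let $\omega$ be a rational 1-form on $\mathcal C$. Where $D(X)$ avoids its poles, local primitives define a holomorphic form in $X$,
$$\operatorname{Tr}\omega=d\sum_{P\in D(X)}\int^P\omega.$$
Such sums count multiplicities. By the argument principle, its value on a variation $\delta X$ is minus the total residue of $\omega\,\delta f_X/f_X$ on $D(X)$.

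Let $\Omega$ be the space of forms with $\operatorname{Tr}\omega=0$ at level $\ell$. We call them *conserved*.

**Lemma 4.** *If $\omega\in\Omega$, then $\operatorname{Tr}\omega=0$ at every level divisible by $n$.* ⋄

*Proof.* Let $\Pi$ consist of the poles of $\omega$ and the points outside $\mathcal C^\circ$. Choose $X^0$ of level $n$ with $D(X^0)$ disjoint from $\Pi$, and let $\gamma$ be a union of small circles around $\Pi$.

At level $nq$, write $X_i=X_i^0\otimes I_q+\sum_{u,v}e_ue_v^\top\otimes Z_{iuv}$. Then
$$f_X=f_{X^0}^{\,q}\det(I-S\otimes Z),\qquad S_{iuv}=(I-T\otimes X^0)^{-1}(T_i\otimes e_ue_v^\top).$$
The tuple $S$ has size at most $n^2$ and is regular on $\gamma$. The function $\delta f_X/f_X$ has poles only on $D(X)$. For small $Z$, the residue theorem and (2) give
$$\operatorname{Tr}\omega=-\frac1{2\pi\mathrm i}\,d\sum_w\frac{\tau_w\operatorname{tr}Z_w}{|w|},\qquad \tau_w=\oint_\gamma\omega\operatorname{tr}S_w .$$

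Take $q=n^2$. By hypothesis, $\sum_{|w|=j}\tau_w\operatorname{tr}Z_w=0$ for every $j$. Substitute $Z=\overline{S(P)}\oplus0$, take complex conjugates, and integrate against $\omega$ along $\gamma$. We obtain $\sum_{|w|=j}|\tau_w|^2=0$. Hence all $\tau_w$ vanish, and $\operatorname{Tr}\omega=0$ for every $q$. □

**Definition 2.** A *conservation law* is a real function $h$, defined on $\mathcal C$ outside a finite set, such that $dh=\operatorname{Re}\omega$ for a rational form $\omega$ and
$$\sum_{P\in D(X)}h(P)=0 \tag{6}$$
for generic $X$ of level $\ell$. ∘

Such an $h$ is harmonic, and its form $\omega$ is conserved. By Lemma 4, the sum in (6) is constant at each level $r\ell$. Block diagonal tuples show that the constant is zero. Theorem 3 will show that conservation laws form a finite-dimensional space.

**Theorem 2.** *An affine matrix space is collectively stable if and only if:*

- *(a) every fixed mode has negative real part;*
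- *(b) every component of $\mathcal C$ contains a stable point;*
- *(c) no nonzero conservation law is nonnegative on $U$.* ⋄

*Proof of necessity.* Suppose $A(X)$ is Hurwitz. After taking direct sums and perturbing, we may assume that $X$ is generic of level $r\ell$. Lemma 2 gives (a). It also gives (b), since $D(X)$ meets every component.

If a conservation law $h$ is nonnegative on $U$, then by (6) it vanishes on $D(X)$. It thus has a local minimum with value zero on every component. Being harmonic, it is identically zero. □

The next example shows that conservation laws need not be power sums.

**Proposition 1.** *Among plants of order three with one input and two outputs, a nonempty open set is not collectively stable under static output feedback.* ⋄

*Proof.* Write the two transfer functions as $-q_1/q_0$ and $-q_2/q_0$, where $q_0$ is the open-loop characteristic polynomial. Then $\chi_X=\det(q_0I+q_1X_1+q_2X_2)$. Take
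$$q_0=s(s-1)(s-2),\qquad q_1=(s-1)(s-2),\qquad q_2=3-s.$$
These span the kernel of $q\mapsto q(1)-2q(2)$ on polynomials of degree at most three.

The values and first derivatives at $1$ and $2$ form a basis of the dual space. By the inverse function theorem, every nearby plant satisfies $q_i(s_1)=\rho\,q_i(s_2)$ for $i=0,1,2$, with real $(s_1,s_2,\rho)$ near $(1,2,2)$. Hence $\chi_X(s_1)=\rho^k\chi_X(s_2)$ at every level $k$. A Hurwitz polynomial instead satisfies $|\chi(s_1)|<|\chi(s_2)|$, because $0<s_1<s_2$. □

The obstruction here is $h(s)=\log|(s_2-s)/(s_1-s)|+\frac13\log\rho$.

## 5 Conserved forms are the only local constraints

We view $D$ as a morphism from the tuples of a given level to a product of symmetric powers of the components of $\mathcal C$.

**Theorem 3.** *We have $\dim\Omega\le\nu^2$. For every $r\ge3\nu^2$, the image of $D$ at level $r\ell$ has dimension $r\nu-\dim\Omega$.* ⋄

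The idea is to couple $r$ independent blocks weakly. When modes of two blocks approach each other, the coupling moves them in opposite directions, much faster than it moves the other modes. A linear constraint on the velocities must therefore give equal weights to coinciding modes. The weight then depends only on the position of the mode, so the constraint is a differential form.

*Proof.* For $X\in\mathcal X$ as in Lemma 3, let $W(X)=\bigoplus_{P\in D(X)}T_P^*\mathcal C$, a space of dimension $\nu$. For two such tuples with disjoint divisors, define
$$g_{X,X'}=\frac{\operatorname{tr}(N_X\Theta N_{X'}\Theta)}{f_Xf_{X'}},\qquad \alpha_{X,X'}(c)=\sum_{P\in D(X)}\operatorname{Res}_P(g_{X,X'}\,c_P)\quad\big(c\in W(X)\big).$$
The function $g_{X,X'}$ is symmetric in $X$ and $X'$. Its poles on $D(X)$ are at most simple, so the residues are well defined.

*Step 1: weak coupling.* Take generic $X^1,\dots,X^r\in\mathcal X$. Let $X(\varepsilon)$ have these diagonal blocks and all off-diagonal blocks equal to $\varepsilon Y$. Put $R_p=(I-T\otimes X^p)^{-1}$. For $p\ne q$, the $(q,p)$ block of $(I-T\otimes X(\varepsilon))^{-1}$ is $\varepsilon R_q\Theta R_p+O(\varepsilon^2)$. Varying block $(p,q)$ of $X(\varepsilon)$ in the direction $Y$ therefore gives
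$$\delta\log f=-\varepsilon\,g_{X^p,X^q}+O(\varepsilon^2),$$
uniformly on small circles around the $r\nu$ zeros. The zero near $P$ moves with velocity $\varepsilon\operatorname{Res}_P(g_{X^p,X^q}\,dz)+O(\varepsilon^2)$.

Divide these velocities by $\varepsilon$, include the variations of the diagonal blocks, and let $\varepsilon\to0$. By semicontinuity, the generic rank of $D$ is at least $r\nu-\dim\mathcal S$. Here $\mathcal S$ is the space of $(c^p)\in\bigoplus_pW(X^p)$ satisfying
$$c^p\circ dD_{X^p}=0,\qquad \alpha_{X^p,X^q}(c^p)+\alpha_{X^q,X^p}(c^q)=0\quad(p\ne q). \tag{7}$$

*Step 2: as $X'$ varies, the functionals $\alpha_{X,X'}$ span $W(X)^*$.* Fix $P\in D(X)$ and write $N_X(P)=xy^\top$. For $X'\in H_P$, write $N_{X'}(P)=x'y'^\top$. At $P$,
$$\operatorname{tr}(N_X\Theta N_{X'}\Theta)=(y^\top\Theta x')(y'^\top\Theta x). \tag{8}$$
By Lemma 3, $y^\top\Theta$ and $\Theta x$ are nonzero. By Lemma 1, (8) is nonzero for generic $X'\in H_P$.

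If $c_P\ne0$, the term of $\alpha_{X,X'}(c)$ indexed by $P$ thus has a pole along $H_P$, as a function of $X'$. No other term does. So no nonzero $c$ is annihilated by all these functionals. In particular, $\nu$ generic choices of $X'$ give a basis of $W(X)^*$.

*Step 3: from finitely many blocks to all blocks.* Fix $X^1,\dots,X^\nu$, and let $W=\bigoplus_{p\le\nu}W(X^p)$, of dimension $\nu^2$. By Step 2, there is a dense Zariski-open set $\mathcal X^*\subset\mathcal X$ on which the following holds. For each $u=(u^p)\in W$, a unique $c_u(X)\in W(X)$ satisfies
$$\alpha_{X,X^p}(c_u(X))+\alpha_{X^p,X}(u^p)=0\qquad(p\le\nu).$$
It is linear in $u$ and algebraic in $X$. Any solution of (7) with first $\nu$ components $u$ has $c^q=c_u(X^q)$ for $q>\nu$. Hence $\dim\mathcal S\le\nu^2$.

Let $W_0$ consist of those $u$ for which $c_u(X)\circ dD_X=0$ and
$$\alpha_{X,X'}(c_u(X))+\alpha_{X',X}(c_u(X'))=0 \tag{9}$$
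for all $X,X'\in\mathcal X^*$ with disjoint divisors. These conditions are linear in $u$, so $\nu^2$ generic pairs $(X,X')$ already cut out $W_0$. Since $r\ge\nu+2\nu^2$, every solution of (7) has $u\in W_0$.

*Step 4: collision of modes.* Fix $u\in W_0$, $X\in\mathcal X^*$ and $P\in D(X)$. For generic $X'\in H_P\cap\mathcal X^*$, the divisors $D(X)$ and $D(X')$ share only $P$, and (8) is nonzero.

Let $X''\to X'$ from outside $H_P$, and let $P''\in D(X'')$ be the point tending to $P$. In a local coordinate $z$ centred at $P$, put $\eta=z(P'')$. Then
$$g_{X,X''}=\frac{\beta(z)}{z(z-\eta)},$$
where $\beta$ is holomorphic and converges to a function that is nonzero at $0$.

Apply (9) to $X$ and $X''$. All terms stay bounded, except possibly those at $P$ and $P''$. In the coordinate $z$, these sum to
$$\frac{\beta(\eta)\,c_u(X'')_{P''}-\beta(0)\,c_u(X)_P}{\eta}.$$
Multiplying by $\eta$ and passing to the limit gives $c_u(X)_P=c_u(X')_P$.

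Since $H_P$ is irreducible, $c_u(X)_P$ takes a single value $\omega_u(P)$ on $H_P\cap\mathcal X^*$. This set is nonempty for all but finitely many $P$. The graph of $\omega_u$ is constructible, so outside a finite set $\omega_u$ is a rational 1-form. The condition $c_u(X)\circ dD_X=0$ says that $\omega_u\in\Omega$.

*Step 5: counting.* We have constructed a linear map $\mathcal S\to\Omega$. If $\omega_u=0$, then $c^q=0$ for all $q>\nu$. Equations (7) and Step 2 then give $c^p=0$ for $p\le\nu$. The map is therefore injective, and the generic rank of $D$ is at least
$$r\nu-\min(\nu^2,\dim\Omega).$$

Conversely, let $\Omega'\subset\Omega$ be a subspace of dimension at most $r$. A nonzero form does not vanish on all of $D(X)$ for generic $X\in\mathcal X$. Choosing diagonal blocks one at a time, we see that $\Omega'$ restricts injectively to $D(X)$ for some, and hence for generic, $X$ of level $r\ell$. By Lemma 4, these restrictions annihilate the image of $dD_X$. The rank is thus at most $r\nu-\dim\Omega'$. Since $r>\nu^2$, the two bounds prove both assertions. □

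## 6 The necessary condition is sufficient

We first make Theorem 3 global. Choose an effective divisor $\mathfrak m$ that meets every component and bounds the poles of all conserved forms. Let $\mathcal C'$ be the complement of its support. Let $\operatorname{Pic}$ be the group of divisors on $\mathcal C'$, modulo divisors of functions congruent to $1$ modulo $\mathfrak m$.

We use three standard facts about Rosenlicht's generalized Jacobian [18, Ch. V], applied to each component.

- The classes of degree zero on every component form a connected commutative algebraic group $J$.
- Pullback by $P\mapsto[P]$ identifies the invariant 1-forms on $J$ with the rational forms whose poles are bounded by $\mathfrak m$.
- When the degree on every component is large, the class map from effective divisors on $\mathcal C'$ to the corresponding coset of $J$ is a surjective submersion whose fibres are affine spaces. This follows from Riemann-Roch.

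Let $J_0\subset J$ be the connected Lie subgroup whose Lie algebra is the annihilator of $\Omega$. Put $\xi=[D(X)]$ for one generic $X\in\mathcal X$.

**Proposition 2.** *The subgroup $J_0$ is closed and algebraic. For large $r$, the effective divisors on $\mathcal C'$ with class in $r\xi+J_0$ form an irreducible variety $\mathcal D_r$. The divisors $D(X)$ of level $r\ell$ include a dense Zariski-open subset of $\mathcal D_r$.* ⋄

*Proof.* The map $X\mapsto[D(X)]$ is defined on a connected Zariski-open set. By Lemma 4, its image lies in one coset of $J_0$. Block diagonal tuples identify this coset as $r\xi+J_0$.

By Theorem 3 and Step 5 of its proof, the image of $dD_X$ is generically the whole annihilator of $\Omega$. So $X\mapsto[D(X)]$ has generic rank $\dim J_0$, and its image contains an open piece of the coset. The Zariski closure of the image has dimension $\dim J_0$ and, by analytic continuation, contains the whole coset. Thus $J_0$ has the same dimension as its Zariski closure, which is a connected group. The two coincide.

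The third fact above shows that $\mathcal D_r$ is irreducible of dimension $r\nu-\dim\Omega$. The attainable divisors in it form a constructible subset of the same dimension. □

*Proof of sufficiency in Theorem 2.* Assume (a), (b) and (c), and put $U'=U\cap\mathcal C'$. It is enough to find, for some $r\geq1$, a divisor in $\mathcal D_r$ supported on $U'$. Indeed, taking multiples makes $r$ large. Being supported on $U'$ is an open condition, so Proposition 2 then gives an attainable such divisor, and Lemma 2 gives a Hurwitz matrix.

As a real Lie group,
$$\operatorname{Pic}/J_0\cong\mathbb Z^b\times\mathbb R^c\times\mathbb T,$$
where $\mathbb T$ is a compact torus. Let $\psi:\operatorname{Pic}\to\mathbb R^{b+c}$ be the induced projection, and let $\mathcal K$ be the convex cone generated by the $\psi[P]$ with $P\in U'$.

We claim that $\psi(\xi)$ is interior to $\mathcal K$. Otherwise, some nonzero linear functional $L$ is nonnegative on $\mathcal K$ and has $L\psi(\xi)\le0$. Define
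$$h(P)=L\psi[P]-L\psi(\xi)/\nu.$$
Its differential is the pullback of a real invariant form that vanishes on $J_0$. It is therefore the real part of a conserved form. By construction, $h$ satisfies (6) and is nonnegative on $U'$.

If $L\psi(\xi)<0$, then $h$ is positive on $U'$. If $L\psi(\xi)=0$, then $h\ne0$, because the classes of points generate $\operatorname{Pic}$. Both cases contradict (c), and the claim follows.

By (b), there is an effective divisor $D_0$ on $U'$ with large degree on every component. The classes of nearby divisors on $U'$ cover $[D_0]+\mathcal N$, for some open neighbourhood $\mathcal N$ of zero in $\operatorname{Pic}/J_0$. By the claim, we may write
$$\psi(\xi)=t_0\psi[D_0]+\sum_{i=1}^p t_i\psi[P_i],\qquad t_0,\dots,t_p>0,\quad P_i\in U'.$$

Simultaneous approximation gives a sequence of positive integer tuples $(q,n_0,\dots,n_p)$ with $qt_i-n_i\to0$ for each $i$. Along it, the classes
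$$\zeta=q\xi-n_0[D_0]-\sum_{i=1}^p n_i[P_i]$$
satisfy $\psi(\zeta)\to0$. Modulo $J_0$, a subsequence converges to an element of $\mathbb T$. Some positive multiple of that element lies in $\mathcal N$. Hence $j\zeta\in\mathcal N$ for some integer $j\geq1$ and some term of the sequence.

Choose an effective divisor $D_0'$ on $U'$ with $[D_0']=[D_0]+j\zeta$ modulo $J_0$. Then
$$D_0'+(jn_0-1)D_0+\sum_{i=1}^p jn_iP_i$$
belongs to $\mathcal D_{jq}$ and is supported on $U'$. □

**Remark 1.** The proof uses only that the left half-plane is open and symmetric about the real axis. The same criterion holds for any such region of $\mathbb C$, including the unit disc. ∇

## 7 Pole placement after replication is in RP

Call $\mathcal A$ *assignable at level $k$* if the polynomials $\chi_X$, for complex $X$ of level $k$, are dense among monic polynomials of degree $nk$. In that case, $2k$ copies can be stabilized by real gains, with any prescribed decay rate.

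**Theorem 4.** *The following are equivalent:*

1. *$\mathcal A$ is assignable at some level;*
2. *$\nu=n\ell$ and $\Omega=0$;*
3. *$\mathcal A$ is assignable at level $3n^{11}$.*

*For rational $A_0,\dots,A_m$, deciding these conditions is in RP.* ⋄

*Proof.* By (5), $D(X)$ determines $\chi_X$, and $\chi_X$ determines $D(X)$ up to finitely many choices. By Theorem 3, the attainable polynomials at level $r\ell$ have dimension $r\nu-\dim\Omega$ whenever $r\ge3\nu^2$. Since $\nu\le n\ell=n^4$, this dimension equals $rn\ell$ exactly when condition 2 holds. The value $r=3n^8$ is admissible. Assignability passes to multiples of a level by direct sums, so the three conditions are equivalent.

Put $d=3n^{12}$. Condition 3 says that the Jacobian of the $d$ nonleading coefficients of $\chi_X$ has generic rank $d$. Its maximal minors have degree at most $d^2$. Sample the entries of $X$ independently and uniformly from $\{1,\dots,2d^2\}$, compute the Jacobian and its rank exactly, and accept if the rank is $d$. This takes polynomial time and never accepts a negative instance. By the Schwartz-Zippel lemma, it accepts a positive instance with probability at least $1/2$. □

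## 8 Linear spaces and sparse feedback

### 8.1 Irreducible linear spaces

For linear spaces, scaling restricts the conservation laws to power sums. Identity tests of the kind used in [1] then become exact.

**Theorem 5.** *Suppose that $A_0=0$ and that $A_1,\dots,A_m$ have no common invariant subspace in $\mathbb C^n$ other than $0$ and $\mathbb C^n$. At level $n^3$, write $\chi_X=s^d+p_1s^{d-1}+\dots+p_d$, where $d=n^4$. Then $\mathcal A$ is collectively stable if and only if none of $p_1,p_{d-1},p_d$ vanishes identically. For rational data, this test is in RP.* ⋄

*Proof.* If $p_1\equiv0$, then $A(X)$ is traceless at every level. If $p_d\equiv0$, then zero is a fixed mode. Assume that neither occurs.

The tuple (3) is $(A_i/s)_i$. It is simple, and one of its traces is a nonzero multiple of $1/s$, so $\mathcal A$ is primitive. There are no fixed modes, and $D(X)$ is the spectrum of $A(X)$. If $p_{d-1}\equiv0$, then $-\operatorname{Re}(1/s)$ is a conservation law violating (c).

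Suppose now that $p_{d-1}\not\equiv0$. The space $\Omega$ is finite-dimensional and invariant under $s\mapsto ts$ for $t\neq0$. Its forms therefore have poles only at $0$ and $\infty$, and it is spanned by monomials $s^{j-1}ds$.

The value $j=0$ does not occur, because $\det A(X)$ is not constant. For each $j$ that occurs, $\operatorname{tr}A(X)^j$ is constant and homogeneous of nonzero degree, hence zero. Our hypotheses exclude $j=\pm1$. Every conservation law is thus a finite sum
$$h(s)=\operatorname{Re}\sum_{|j|\ge2}c_js^j,$$
with no constant term by (6).

Each nonzero term is negative along some ray in the left half-plane. If $h\ne0$, one term dominates near $0$ or near $\infty$, so $h$ takes a negative value on $U$. Theorem 2 gives collective stability.

For membership in RP, evaluate $p_1p_{d-1}p_d$, which has degree at most $2d$, at a random point with entries in $\{1,\dots,4d\}$. □

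**Remark 2.** The sparse matrix space of a strongly connected digraph is irreducible. If the digraph is packable in the sense of [1], the three coefficients are already nonzero at a generic scalar tuple $X_i=x_iI$. Hence the strongly connected unstable examples of orders four and five in [1] are collectively stable. Theorem 5 also allows arbitrary linear relations among the entries, provided the space remains irreducible. ∇

### 8.2 Sparse static feedback

Consider closed loops $A+BKC$, where the gain $K$ is free on a prescribed pattern and zero elsewhere.

**Theorem 6.** *Suppose that the pattern has at least three free entries, or two in different rows and columns. Then, for every $n\geq2$ and every plant of order $n$ outside a proper algebraic set, real gains stabilize $6n^{11}$ copies of the plant.*

*For every other pattern, a nonempty open set of plants of order three is not collectively stable.* ⋄

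*Proof.* Any other pattern lies in a $1\times2$ or a $2\times1$ block. The second assertion follows from Proposition 1 and transposition.

Assignability at level $3n^{11}$ is a Zariski-open condition on the plant. For the first assertion, it is enough to give one assignable plant of each order. After discarding gains and transposing, there are two patterns to consider.

For three entries in one row, a chain of $n$ integrators with suitable outputs has the closed-loop polynomial
$$F(s,x)=s^n+x_1s^{n-1}+x_2s+x_3.$$
For two entries in different rows and columns, take
$$\dot z_0=-x_1(z_0+2z_1),\qquad \dot z_j=z_{j+1}\ \ (1\le j\le n-2),\qquad \dot z_{n-1}=-x_2(z_0+z_1).$$
Its closed-loop polynomial is
$$F(s,x)=s^n+x_1s^{n-1}+x_2s-x_1x_2.$$

In both cases, for $s\ne0$ the polynomial $F(s,\cdot)$ is irreducible and involves every variable. So one diagonal block of (3) involves every variable. Each matrix in (3) has rank one, so all other diagonal blocks are zero. The trace of the first matrix is $-1/s$. Thus the space is primitive. It has no fixed modes, so $\nu=n\ell$.

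It remains to show that $\Omega=0$. Let $\omega\in\Omega$. Restricting to scalar tuples shows that the sum of $\omega$ over the roots of $F(\cdot,x)$ is zero as a form in $x$.

Suppose $\omega$ has a finite pole $\sigma$. We can choose $x$ so that $\sigma$ is a simple root and no other root is a pole:

- In the first example, take $x_2$ generic and solve $F(\sigma,x)=0$ for $x_3$.
- In the second example with $\sigma=0$, take $x_1=0$ and $x_2$ generic.
- In the second example with $\sigma\ne0$, take a generic zero of the irreducible quadratic $F(\sigma,\cdot)$. This quadratic divides neither $\partial_sF(\sigma,\cdot)$ nor any $F(\sigma',\cdot)$ with $\sigma'\ne\sigma$.

Near this $x$, the root close to $\sigma$ is a nonconstant holomorphic function, and it pulls $\omega$ back to a form with a pole. The other roots together contribute a holomorphic form. This is a contradiction.

Hence $\omega=dq$ for a polynomial $q$, and the sum of $q$ over the roots is constant. Setting all gains except $x_1$ to zero shows that $q(-x_1)+(n-1)q(0)$ is constant. So $\omega=0$, and Theorem 4 applies. □

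## 9 Conclusion

For identical copies controlled together, structured static stabilization has an exact criterion. Once the fixed modes and the ties recorded by the curve of modes are accounted for, the remaining condition is a separation problem in a finite-dimensional space of conservation laws. For irreducible linear spaces it becomes an identity test. For generic plants with two decentralized channels, it always holds.

We have not optimized the bound $3n^{11}$. It remains open how many copies are needed when conservation laws are present, and how hard it is to check condition (c) for a general affine space.
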